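# The sharp exponent for the slowest Burnside process with many colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation group of degree $n$ acts on the $k$-colorings of $n$ points. For the symmetric group, the Burnside process is the rapidly mixing Bose–Einstein chain. We find how slow it can be for other groups when $k$ exceeds an absolute constant. The logarithm of the largest mixing time is
$$\kappa_k n+O\big(ne^{-\sqrt k/10}+n^{1/2}k^{-1/4}+\log n\big).$$
Here $\kappa_k$ is an explicit Chernoff information per point, and $\sqrt k\,\kappa_k\to\kappa\approx0.0183$. The lower bound holds from the all-equal start, for Bose–Einstein chains tied together by parity checks. The upper bound uses the classification of finite simple groups.

**Résumé.** Pour $k$ assez grand, on détermine, à l'erreur ci-dessus près, le logarithme du plus grand temps de mélange du processus de Burnside à $k$ couleurs sur $n$ points.

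*MSC:* 60J10; 60C05; 20B05

*Keywords:* Burnside process; Bose–Einstein; Parity checks; Chernoff information

## 0. A note on the question

Diaconis [3] proved that the Bose–Einstein chain with $k$ boxes, started with all balls together, mixes in a number of steps that does not depend on the number of balls. He suggested carrying the analysis, and a coupling of Aldous, over to other groups. This paper measures how much must be lost in doing so. The nearly worst groups turn out to be built from his example. Run many copies of it, each with about $0.68\sqrt k$ balls, and require the signs of the permutations to satisfy linear equations mod 2.

## 1. Background

Let $n,k\ge2$ and let $G\le S_n$ act on $\mathcal X=[k]^n$ by permuting coordinates. Write $G_x$ for the stabilizer of $x$ and $\mathcal X_g$ for the colorings fixed by $g$. Jerrum's Burnside process [14] moves from $x$ by choosing $g\in G_x$ uniformly and giving the cycles of $g$ independent uniform colors. Its matrix $K$ is reversible for $\pi(x)\propto|G_x|$, which is uniform on orbits.

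The operator $K$ is a conditional expectation composed with its adjoint, so its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge0$. Put
$$t(G)=\frac1{1-\lambda_2},\qquad \tau_x(G)=\min\{\ell:\|K_x^\ell-\pi\|_{TV}\le\tfrac14\},\qquad \tau(G)=\max_x\tau_x(G).$$
The subscript $0$ denotes a constant coloring. The law $K_0^\ell$ is $G$-invariant, so $\tau_0$ is unchanged by lumping to orbits.

Much is now known for $G=S_n$. Aldous [1] proved $\tau=O(k\log n)$, and the case $k=2$ is diagonalized in [4,5]. Feng and Paguyo proved $\tau=O(\log nk)$, which settles the conjecture in [3], and found the limit profile for fixed $k$ [7,8].

For arbitrary groups, W.-K. Chen gave upper bounds of order $|G|$ and, for the lumped chain, $k^n$; see [7, Section 1.1]. The closest earlier work is by Goldberg and Jerrum [9]. They built groups with mixing time at least $\exp(n^a)$ for a fixed $a>0$, using the phase coexistence found by Gore and Jerrum [11] for the Swendsen–Wang algorithm. These results do not determine the worst case.

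Our examples also have two phases. For blocks of size two, the passage from a binary code to a group used below appears in [10]. Swendsen–Wang dynamics for codes is studied in [12].

Throughout, $C,c,k_0$ denote positive absolute constants, and logarithms are natural unless a base is shown.

## 2. Bose–Einstein statistics with parity checks

Begin with one block of $m$ points. Let $P_1$ and $P_0$ be the stationary laws on $[k]^m$ for $S_m$ and $A_m$. Let $\chi(y)=1$ if $y$ repeats a color, and $\chi(y)=0$ otherwise. Under $P_1$, the chance of no repeat is the ratio of the Fermi–Dirac and Bose–Einstein counts:
$$\eta=\eta_k(m)=\binom km\Big/\binom{k+m-1}m=\prod_{i=0}^{m-1}\frac{k-i}{k+i}.$$
Set
$$p_0=\frac{1-\eta}{1+\eta},\qquad p_1=1-\eta,\qquad \rho=\log_2\frac2{1+\eta}.$$
Since $|(S_m)_y|=2^{\chi(y)}|(A_m)_y|$,
$$P_1(y)=2^{\chi(y)-\rho}P_0(y),\qquad P_0(\chi=1)=p_0,\qquad P_1(\chi=1)=p_1. \tag{2.1}$$
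Concavity of the logarithm gives $p_0\le\rho\le p_1$. By (2.1), $\rho$ has the same relative entropy with respect to $p_0$ and to $p_1$. The common value is the Chernoff information [2] of the two laws:
$$h(\eta)=\rho\log\frac\rho{p_0}+(1-\rho)\log\frac{1-\rho}{1-p_0},\qquad h(0)=h(1)=0.$$
We shall use
$$h(\eta)\le1-\eta\le m^2/k,\qquad h(\eta)\le(\log2)^2/32<0.0151. \tag{2.2}$$
The first bound follows from $\rho\le p_1\le2p_0$ and the product formula for $\eta$. For the second, Bernoulli laws whose log-odds differ by $\theta$ have relative entropy at most $\theta^2/8$, and the log-odds of $p_0$ and $p_1$ differ by $\log 2$. Define
$$\kappa_k=\max_{m\ge1}\frac{h(\eta_k(m))}m,\qquad \kappa=\max_{a>0}\frac{h(e^{-a^2})}a .$$

Call $G$ a *parity group* if, for some partition $[n]=B_1\cup\dots\cup B_r$,
$$\prod_i\mathrm{Alt}(B_i)\le G\le\prod_i\mathrm{Sym}(B_i).$$
Singletons are allowed. The parities of $g$ on the blocks form a vector $\operatorname{sgn}g\in\mathbb F_2^r$, and these vectors form a linear code $\mathcal C$. Let $\mathcal C_S$ be the subcode supported in $S$, and let $F(S)=|\mathcal C_S|$. Let $S(x)$ be the set of blocks on which $x$ repeats a color. The sign map sends $G_x$ onto $\mathcal C_{S(x)}$, so
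$$\pi(x)\propto F(S(x))\,\mathbf P_0(x), \tag{2.3}$$
where $\mathbf P_j$ is the product over the blocks of the laws $P_j$.

For example, take $k=3$, three blocks of size two, and $\mathcal C=\{000,110,101,011\}$. At $x=11\,|\,22\,|\,13$ the stabilizer is $\{1,(12)(34)\}$. With probability $1/2$ the second element is chosen, and both repeats are forced to survive. At $x=11\,|\,23\,|\,13$ the parity check forbids $(12)$, and all colors are drawn afresh. Thus repeats protect each other when there are enough of them. For a long random code, the fraction of blocks with a repeat can stay near either $p_0$ or $p_1$, with a barrier at $\rho$.

Put
$$\mathcal R(n,k)=ne^{-\sqrt k/10}+n^{1/2}k^{-1/4}+\log n .$$

**Theorem 1.** *For all $k\ge k_0$ and $n\ge2$,*
$$\kappa_kn-C\log n\;\le\;\max_{G\le S_n}\log\tau_0(G)\;\le\;\max_{G\le S_n}\log\tau(G)\;\le\;\kappa_kn+C\,\mathcal R(n,k).$$
*The lower bound holds for a parity group. Moreover $\sqrt k\,\kappa_k\to\kappa$ as $k\to\infty$.*

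The upper bound comes from a statement about individual groups. A *cell* of $G$ is a maximal set $B$ with $|B|\ge3$ and $\mathrm{Alt}(B)\le G$. Overlapping alternating groups generate the alternating group of the union, so the cells are disjoint and $G$ permutes them. A cell is *large* if $|B|\ge\sqrt k/\log k$.

**Theorem 2.** *Let $k\ge k_0$ and $G\le S_n$. Let $n'$ be the number of points in no large cell. Then*
$$\log\tau(G)\le\sum_{B\text{ large cell}}h(\eta_k(|B|))+\frac{Cn'}{\sqrt k\log k}+C\,\mathcal R(n,k).$$

**Remarks.**

1. For $k\ge\max(k_0,100\log^2n)$, both maxima in Theorem 1 equal $\kappa_kn+O(\sqrt{\kappa_kn}+\log n)$. For fixed $k\ge k_0$, the exponential rate is determined only to within $Ce^{-\sqrt k/10}$. We do not know whether it is exactly $\kappa_k$, and we do not determine it for small $k$. Numerically $\kappa\approx0.0183$, attained near $a=0.68$.

2. Theorem 2 describes the nearly slowest groups. Let $k\ge k_0$ and $0<\delta\le1/2$, and suppose $\log\tau(G)\ge(1-\delta^2)\kappa_kn+C\mathcal R(n,k)$. Then all but $\delta n$ points lie in cells with $h(\eta_k(|B|))\ge(1-\delta)\kappa_k|B|$. Indeed, every other point contributes at most $(1-\delta)\kappa_k$ to the bound. By (2.2), such cells have size of order $\sqrt k$.

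3. Section 3 proves Theorem 2. Section 4 constructs the examples and deduces Theorem 1. The Appendix proves two lemmas on permutation groups, the first of which uses the classification.

## 3. Proof of Theorem 2

We first treat parity groups and then reduce the general case to them. Take $k_0$ so large that large cells have at least ten points.

### 3.1. Comparisons

For a positive weight $w$ on $\mathcal X$ and $S\subseteq[n]$, let
$$V_w^S(f)=\min_u\sum_xw(x)(f(x)-u(x))^2,$$
where $u$ runs over functions not depending on the coordinates in $S$. Put $V_w=V_w^{[n]}$ and $D_w=\sum_iV_w^{\{i\}}$. Let $\alpha(w)$ be the least constant with $V_w\le\alpha(w)D_w$.

These forms are homogeneous and increasing in $w$. Say that $w,w'$ are *within a factor* $I$ if $\max(w/w')\le I\min(w/w')$. Then $\alpha(w)\le I\alpha(w')$, as in the Holley–Stroock argument. By the Efron–Stein inequality, a constant weight has $\alpha=1$, and $\alpha$ of a product is at most the largest $\alpha$ of a factor. These facts also apply to $V_w^S$, after conditioning on the colors outside $S$.

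A group used in place of $w$ stands for the weight $|G_x|$. Let $\bar f(g)$ be the mean of $f$ on $\mathcal X_g$, and put
$$\mathcal E_G(f)=\sum_{g\in G}\sum_{x\in\mathcal X_g}(f(x)-\bar f(g))^2 .$$
This is the unnormalized Dirichlet form, so $t(G)=\max_fV_G(f)/\mathcal E_G(f)$.

Let $G_i$ be the stabilizer of the point $i$, and let $f_i$ be the uniform average of $f$ over coordinate $i$. For $g\in G_i$, that coordinate varies freely in $\mathcal X_g$. Since $[G:G_i]\le n$,
$$V_G^{\{i\}}(f)\le n\sum_{g\in G_i}\sum_{x\in\mathcal X_g}(f(x)-f_i(x))^2\le n\,\mathcal E_G(f).$$
This gives a comparison in the spirit of Ullrich [19]:
$$D_G\le n^2\mathcal E_G,\qquad t(G)\le n^2\alpha(G). \tag{3.1}$$
If $H\le G$, then $\mathcal E_H\le\mathcal E_G$ and $V_G\le[G:H]V_H$. Groups $L,L'$ with disjoint supports give independent chains. Hence
$$t(G)\le[G:H]\,t(H),\qquad t(L\times L')=\max(t(L),t(L')). \tag{3.2}$$

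**Lemma 1.** *For $H\le S_b$, the wreath product on $m$ blocks of size $b$ satisfies $\alpha(H\wr S_m)\le m^2|H|$. In particular $\alpha(S_m)\le m^2$.*

*Proof.* Let $y_j$ be the coloring of block $\Delta_j$. Let $H$ have $N$ orbits $O$ on $[k]^b$, and let $m_O$ count the $j$ with $y_j\in O$. The weight is $\prod_Om_O!\prod_j|H_{y_j}|$.

Given the other blocks, the orbit of $y_j$ is uniform with probability $N/(N+m-1)$. Otherwise it is copied from a uniformly chosen other block. Then $y_j$ is uniform in its orbit.

Update a random block in this way in two configurations, using the same choices. The expected number of disagreeing blocks is multiplied by at most
$$1-\frac1m+\frac{m-1}{m(N+m-1)}\le1-\frac1{m^2}.$$
So this sampler has spectral gap at least $m^{-2}$ [15, Theorem 13.1]. That is, $V\le m\sum_jV^{\Delta_j}$. The conditional weight on $\Delta_j$ is within a factor $m|H|$ of a constant, which finishes the proof. $\square$

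### 3.2. Parity groups

The sharp constant comes from the next lemma. It is related to the use of locally stationary distributions in [16], and to the fact that adaptivity does not improve the Chernoff exponent [13].

**Lemma 2.** *Let $\pi$ be a positive law on a finite product $Y_1\times\dots\times Y_r$. Suppose that every conditional law of $y_i$ given the other coordinates lies in a convex set $\mathcal P_i$ of positive laws. Suppose there are laws $\Lambda_i$ such that, for every $P\in\mathcal P_i$, the variable $\log(\Lambda_i/P)$ has mean at most $h_i$ and variance at most $v_i$ under $\Lambda_i$. Then*
$$\operatorname{Var}_\pi f\le16r\,e^{\Theta}\sum_iE_\pi\operatorname{Var}_if,\qquad \Theta=\sum_i h_i+2\Big(\sum_i v_i\Big)^{1/2},$$
*where $\operatorname{Var}_i$ is the variance given the other coordinates.*

*Proof.* Let $\Lambda=\prod\Lambda_i$. Suppose first that $\varphi\ge0$ vanishes on a set $U$ with $\Lambda(U)\ge1/2$, and that $\mu=\varphi^2\pi$ is a probability. Put $\delta_i=E_\pi\operatorname{Var}_i\varphi$. We use the Hellinger distance $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

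Starting from $\mu$, resample coordinate $i$ from its conditional law under $\pi$. The result is $\mu^i=\psi^2\pi$, where $\psi=(E_i\varphi^2)^{1/2}\ge E_i\varphi$ and $E_i$ is the corresponding conditional mean. Thus
$$d_H(\mu,\mu^i)^2=2E_\pi(\psi^2-\psi E_i\varphi)\le2\delta_i .$$
The marginal of $\mu^i$ on the first $i$ coordinates has the form $\mu(y_{<i})\,\nu_i(y_i\mid y_{<i})$. By convexity we may take every $\nu_i(\cdot\mid y_{<i})$ in $\mathcal P_i$.

Let $\nu$ be the law generated by the kernels $\nu_1,\dots,\nu_r$. Interpolate between $\nu$ and $\mu$ by drawing the first $i$ coordinates from $\mu$ and the rest from these kernels. Taking marginals does not increase $d_H$, and extending by a common kernel preserves it. So consecutive interpolants are within $\sqrt{2\delta_i}$. Since $\mu(U)=0$,
$$\nu(U)\le d_H(\mu,\nu)^2\le2r\sum_i\delta_i .$$

Under $\Lambda$, the variable $\log(\Lambda/\nu)$ is a sum of terms with conditional means at most $h_i$ and conditional variances at most $v_i$. Chebyshev's inequality for the associated martingale shows that it is at most $\Theta$ with probability at least $3/4$. Hence $\nu(U)\ge e^{-\Theta}/4$, and
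$$E_\pi\varphi^2\le8re^\Theta\sum_i\delta_i.$$
This inequality is homogeneous in $\varphi$. Subtract a $\Lambda$-median from $f$ and apply it to the positive and negative parts. Neither part has larger conditional variances than $f$. $\square$

**Proposition 1.** *For every $k\ge2$, a parity group with blocks of sizes $m_i$ satisfies*
$$t(G)\le32n^5\exp\Big(\sum_ih(\eta_k(m_i))+2n^{1/2}k^{-1/4}\Big).$$

*Proof.* The ratio $F(S\cup\{i\})/F(S)$ is $1$ or $2$. By (2.1) and (2.3), the conditional law of a block is therefore $P_0$ or $P_1$. Let $\mathcal P_i$ be the segment joining these laws, and let $\Lambda_i$ be its member with repeat probability $\rho$.

Convexity of relative entropy allows $h_i=h(\eta_k(m_i))$. The function $\log(\Lambda_i/P)$ depends only on $\chi$, and its two values differ by at most $\log2$. Its variance is therefore at most
$$\rho\le\min(1,m_i^2/k)\le m_i/\sqrt k.$$
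Finally, $\alpha(P_0),\alpha(P_1)\le2n^2$ by Lemma 1. Apply Lemma 2 and (3.1). $\square$

### 3.3. Passing to a subgroup

Put $Q=e^{\sqrt k/2}$. A large cell has at least $Q$ multisets of colors. Indeed, their number increases with the size $m$, and at $m=\lceil\sqrt k/\log k\rceil$ it is at least $(k/m)^m\ge Q$.

Let $H_{(B)}$ denote the pointwise stabilizer of $B$ in $H$. If $B$ is a cell of $H$ with $u$ images, then $\mathrm{Alt}(B)\times H_{(B)}$ has index at most $2u$ in $H$. Consequently,
$$\text{given the colors off }B,\text{ the weight }|H_x|\text{ is within a factor }4u\text{ of }P_1. \tag{3.3}$$

Let $H\le G$ have index at most $n^2$, and put $J(x)=[G_x:H_x]$. Call the passage from $G$ to $H$ a *step of cost* $\gamma$ if one of the following holds.

(a) For every $g\in H$, the mean of $J$ on $\mathcal X_g$ is at most $\gamma$.

(b) For some large cell $B$ of $H$, the conditional mean of $J$ under the weight $|H_x|$, given the colors off $B$, is always at most $\gamma$.

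**Lemma 3.** *A step of cost $\gamma$ satisfies $\sqrt{t(G)}\le n^4+\sqrt{\gamma\,t(H)}$.*

*Proof.* Use counting measure on the pairs $(g,x)$ with $g\in H$ and $x\in\mathcal X_g$. Subtract a constant so that $f$ has mean zero there. Let $\tilde f$ be its conditional mean given $g$ in case (a), or given the colors off $B$ in case (b). Since $|G_x|=J(x)|H_x|$ and $J\le n^2$,
$$\sqrt{V_G(f)}\le\|\sqrt J f\|_2\le n\|f-\tilde f\|_2+\sqrt\gamma\,\|\tilde f\|_2 .$$
Here $\|\tilde f\|_2^2\le V_H(f)\le t(H)\mathcal E_H(f)$.

In case (a), $\|f-\tilde f\|_2^2=\mathcal E_H(f)$. In case (b), it equals $V_H^B(f)$. By (3.3), Lemma 1 and (3.1), this is at most $n^3D_H(f)\le n^5\mathcal E_H(f)$. Now use $\mathcal E_H\le\mathcal E_G$. $\square$

**Lemma 4.** *Let $\Delta$ be a set of size $b$ whose $o$ images under $G$ are pairwise disjoint.*

(i) *Stabilizing $\Delta$ setwise is a step of cost $1+(o-1)/k$.*

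(ii) *If $\Delta$ is a union of large cells, it is also a step of cost $1+(o-1)b/Q$.*

*Suppose instead that $G$ permutes disjoint sets $\Delta_1,\dots,\Delta_m$, each meeting every orbit in at most $b$ points.*

(iii) *Fixing two distinct points $\delta,\delta'$ of one $\Delta_j$ is a step of cost $1+4b/k+mb^2/k^2$.*

*Proof.* In (i) and (ii), $J(x)$ counts the images of $\Delta$ under $G_x$. Each has the same multiset of colors as $\Delta$. Fix one of the other $o-1$ images under $G$.

For (i), let $g$ stabilize $\Delta$, and reveal the colors of all its cycles except one inside $\Delta$. At most one color of that cycle makes the multisets agree.

For (ii), reveal all colors off a cell $B\subseteq\Delta$. At most one multiset on $B$ works. The cell has $u\le b/10$ images under the stabilizer of $\Delta$. By (3.3), this multiset has probability at most $4u/Q\le b/Q$.

In (iii), $J(x)$ counts the images of the ordered pair $(\delta,\delta')$ under $G_x$. If $g$ fixes both points, their colors on $\mathcal X_g$ are uniform and independent of each other and of the rest. At most $mb^2$ images under $G$ avoid both points, and each has the right colors with probability $k^{-2}$. At most $4b$ other images meet $\{\delta,\delta'\}$, since they lie in $\Delta_j$. Each has the right colors with probability at most $1/k$. $\square$

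### 3.4. Reduction to a parity group

Let $G^\circ$ be the group in Theorem 2. Call the points in its large cells *heavy* and the others *light*. A subgroup $G\le G^\circ$ is *admissible* if, for each large cell $B$ of $G^\circ$, it either contains $\mathrm{Alt}(B)$ or fixes $B$ pointwise. A nontrivial orbit of such a group is light or is a union of large cells.

Give an orbit $\Omega$ the weight $\epsilon_\Omega=k^{-3/5}$ if it is light and $\epsilon_\Omega=Q^{-1/5}$ if it is heavy. Define
$$\Phi(G)=\sum_\Omega\epsilon_\Omega\big(|\Omega|-|\Omega|^{3/5}\big).$$
Passing to a subgroup cannot increase $\Phi$. If the subgroup preserves each of $m\ge2$ blocks of size $b$ partitioning $\Omega$, then $\Phi$ drops by at least $\frac15\epsilon_\Omega mb^{3/5}$. If it fixes a nontrivial orbit $\Omega$ pointwise, the drop is at least $\frac15\epsilon_\Omega|\Omega|$.

**Proposition 2.** *If $G$ is admissible and is not a parity group, it has an admissible subgroup $G'$ with more orbits such that*
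$$\sqrt{t(G)}\le e^{C(\Phi(G)-\Phi(G'))}\big(n^5+\sqrt{t(G')}\big).$$

*Proof.* Call an orbit *finished* if it is a point or a single large cell. In each other orbit choose a system of $m\ge2$ blocks of size $b$ on which $G$ acts primitively. In a heavy orbit, take the blocks to be unions of cells.

In the first three cases below, we stabilize all blocks of one orbit $\Omega$ in at most $m$ steps. We stabilize only light sets or unions of cells, so admissibility is preserved. By Lemma 3, it suffices that the costs satisfy
$$\sum_j\log\gamma_j\le C\epsilon_\Omega mb^{3/5}. \tag{3.4}$$
We use $\log(1+z)\le z^\theta/\theta$ for $0<\theta\le1$.

*Case 1: on some unfinished orbit, the group induced on the blocks does not contain $A_m$.* Stabilize the blocks in the order given by Lemma A of the Appendix, so that $\sum_j(o_j-1)^{3/5}\le Cm$. For a light orbit, Lemma 4(i) gives $\sum\log\gamma_j\le Cmk^{-3/5}$. For a heavy orbit, Lemma 4(ii) gives $Cm(b/Q)^{3/5}$. Both imply (3.4).

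*Case 2: some unfinished orbit has $m\le9b$, or is heavy with $m\le Q^{1/2}$.* Stabilize its blocks in any order. Each $\log\gamma_j$ is bounded as follows.

- If it is light and $m\le9b$, the bound is $\log(1+m/k)\le C(b/k)^{3/5}$.
- If it is heavy and $m\le Q^{1/2}$, the bound is $\log(1+mb/Q)\le Cb^{3/5}Q^{-3/10}$.
- If it is heavy and $Q^{1/2}<m\le9b$, the bound is $\log(1+9b)\le5(9b)^{1/5}\le Cb^{3/5}Q^{-1/5}$.

Again (3.4) holds.

Suppose neither case applies. Regard a finished large cell as having blocks of size one. Then on every nontrivial orbit the induced group contains $A_m$, and $m>9b$. Lemma B of the Appendix gives a set
$$\Gamma=\Omega_1\cup\dots\cup\Omega_s=\Delta_1\cup\dots\cup\Delta_m .$$
Here the $\Omega_i$ are unfinished orbits, each with $m$ blocks of size $b_i$. Each $\Delta_j$ has at least two points and consists of one block from each $\Omega_i$. The group $G$ permutes the $\Delta_j$.

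*Case 3: $m\le k^{7/10}$.* Since $Q^{1/2}\ge k^{7/10}$ for large $k$, all the $\Omega_i$ are light. Let $\Omega$ be one with the largest block size $b$.

If $b>\sqrt k$, stabilize its blocks by Lemma 4(i). Then $\log\gamma_j\le m/k\le(b/k)^{3/5}$.

If $b\le\sqrt k$, fix two points in each $\Delta_j$ by Lemma 4(iii). Since $m(b/k)^{7/5}\le1$,
$$\log\gamma_j\le4b/k+mb^2/k^2\le5(b/k)^{3/5}.$$
In both cases (3.4) holds.

*Case 4: $m>k^{7/10}$.* Take $G'=G_{(\Gamma)}$, which is admissible, and put $\beta=\prod_ib_i!$. Lemma B also gives a subgroup $L\le G$ supported on $\Gamma$. It has index at most $2\beta^2$ in some $H\wr S_m$ with $|H|\le\beta$, and $[G:L\times G']\le2\beta^2$. Lemma 1 and (3.1) give $t(L)\le2n^4\beta^3$. By (3.2),
$$\sqrt{t(G)}\le2\beta^{5/2}\big(n^2+\sqrt{t(G')}\big).$$
If any $\Omega_i$ is heavy, then $m>Q^{1/2}$. So for every $i$ we have $m^{6/7}\ge1/\epsilon_{\Omega_i}$, and hence $\log m\le7\epsilon_{\Omega_i}m$. Therefore
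$$\log(2\beta^{5/2})\le C\sum_ib_i\log m\le C\sum_i\epsilon_{\Omega_i}|\Omega_i|\le C(\Phi(G)-\Phi(G')).\qquad\square$$

We can now finish the proof of Theorem 2. At most $n$ applications of Proposition 2 lead to an admissible parity group $G^*$ with
$$\sqrt{t(G^\circ)}\le e^{C\Phi(G^\circ)}\big(n^6+\sqrt{t(G^*)}\big),\qquad\Phi(G^\circ)\le n'k^{-3/5}+ne^{-\sqrt k/10}.$$
Take the blocks of $G^*$ to be its orbits. The nontrivial heavy ones are large cells of $G^\circ$. A light one has size $m<\sqrt k/\log k$, since its alternating group lies in $G^\circ$. By (2.2), it contributes at most $m/(\sqrt k\log k)$ to the sum in Proposition 1. This proves the bound of Theorem 2 for $\log t(G^\circ)$.

It remains to pass from $t$ to $\tau$. We have $\tau\le1+t\log(4/\min\pi)$ and $\min\pi\ge1/(n!\,k^n)$. For $k\le100n^4$ this adds $O(\log n)$ to the logarithm.

For $k>100n^4$, compare the chain with one in which distinct cycles always receive distinct colors. The two can be made to agree for $10n^2$ steps with probability at least $0.95$. In the modified chain the number of colors never decreases. While $G_x\ne1$ it increases with probability at least $1/n$, because $g$ fixes a given point moved by $G_x$ with at least that probability. Thus the stabilizer becomes trivial in mean time at most $n^2$, and it then stays trivial.

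It follows that step $10n^2+1$ of the true chain uses the identity with probability at least $0.85$. The resulting law is at least $0.85$ times the uniform law, from every start. Hence $\tau\le10n^2+1$. $\square$

## 4. Random codes and lower bounds

The construction works for small $k$ as well.

**Theorem 3.** *Let $k,m\ge2$, and suppose $\eta=\eta_k(m)$ lies in $[1/3,\,0.9999]$. For every $n\ge2$ there is a parity group $G\le S_n$ with*
$$\tau_0(G)\ge n^{-C}\exp\big(h(\eta)\,n/m\big).$$

For $k=m=2$ this gives elementary abelian 2-groups with $\tau_0\ge e^{0.007n}$ for large $n$.

*Proof.* Write $h=h(\eta)$ and $r=\lfloor n/m\rfloor$. Since $\tau_0\ge1$ for every group, we may assume $r\ge C_1\log n$, with $C_1$ a large constant. Leftover points are fixed by the group. Ignoring them only decreases total variation, so assume $n=rm$. Put
$$\varepsilon=\frac{1-\eta}{600},\qquad d=\lceil\rho r\rceil+3,\qquad s=\lceil(\rho+\varepsilon^2)r\rceil,\qquad\omega=\frac\rho2-\varepsilon .$$

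*Step 1: the code.* Let $\mathcal C$ be the kernel of a uniform $d\times r$ binary matrix, and let $G$ be the corresponding parity group. Put $w(x)=F(S(x))\mathbf P_0(x)$ and $Z=\sum_xw(x)$, so that $\pi=w/Z$. With positive probability, all of the following hold.

1. $Z\le3/2$.
2. $\mathbf P_0(F>1)\le8e^{-rh}$.
3. $F(S)\le4^{\sqrt r}\max(1,2^{|S|-d})$ for every $S$.
4. For every $S$ of size $s$, each Hamming ball of radius $\omega r$ in $\mathbb F_2^S$ contains at most $2^{\lceil2/\varepsilon^2\rceil}$ words of $\mathcal C_S$.

To see this, note that the mean of $F(S)-1$ is at most $2^{|S|-d}$. By (2.1), the mean of $Z-1$ is at most $2^{\rho r-d}\le1/8$. By Chernoff's bound, the mean of $\mathbf P_0(F>1)$ is at most
$$\sum_x\min(\mathbf P_0(x),\mathbf P_1(x))\le\mathbf P_0(|S|\ge\rho r)+\mathbf P_1(|S|\le\rho r)\le2e^{-rh}.$$
So properties 1 and 2 each fail with probability at most $1/4$.

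For property 3, recall that $\mathbb F_2^a$ has at most $4\cdot2^{j(a-j)}$ subspaces of dimension $j$. Hence a uniform binary matrix of any shape falls short of full rank by at least $j$ with probability at most $4\cdot2^{-j^2}$. Take $j=\lceil2\sqrt r\rceil$ and sum over the $2^r$ sets of columns.

Property 4 follows by the argument of Zyablov and Pinsker [20]. By Hoeffding's inequality, a ball has at most $2^se^{-2\varepsilon^2r}\le2^{d-\varepsilon^2r}$ elements. It therefore contains $\lceil2/\varepsilon^2\rceil$ independent codewords with probability at most $4^{-r}$. There are at most $3^r$ balls.

Fix a code with these four properties.

*Step 2: the constant start is trapped.* Let $q$ be the chance that $m$ independent uniform colors contain a repeat. The product formula gives $\eta\ge(1-q)^2$. With $y=\sqrt\eta$, it follows that
$$\frac{2q}{1+q}\ge\frac{2(1-\eta)}{(1+y)(2-y)}\ge\frac89(1-\eta).$$
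As a function of $\eta$, $\rho$ is convex. Its chord over $[1/3,1]$ gives $\rho\le0.878(1-\eta)$. Therefore $q-\rho(1+q)/2\ge3\varepsilon$, and
$$\omega+(1-\omega)q\ge\rho+2\varepsilon. \tag{4.1}$$

Suppose $|S(x)|\ge s$, and choose $S\subseteq S(x)$ of size $s$. For uniform $g\in G_x$, the vector $\operatorname{sgn}g$ is uniform on $\mathcal C_{S(x)}$. Condition on its coset modulo $\mathcal C_S$. This subcode has at least $2^{s-d}\ge2^{\varepsilon^2r-4}$ elements. By property 4, $g$ is odd on more than $\omega r$ blocks, except with exponentially small probability.

Given $g$, the blocks are recolored independently. An odd block must have a repeat, and any other block has one with probability at least $q$. By (4.1) and Hoeffding's inequality, the next state again has $|S|\ge s$, except with total probability at most $e^{-2cr}$.

The constant start has $|S|=r$. On the other hand, property 1 gives
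$$\pi(|S|<s)\ge\tfrac23\mathbf P_0(|S|<s)\ge\tfrac23(1-e^{-rh}).$$
Thus, with $\ell_0=\lfloor e^{cr}\rfloor$,
$$\|K_0^\ell-\pi\|_{TV}\ge0.6\qquad\text{for }\ell\le\ell_0. \tag{4.2}$$
The constant $c$ here is far from sharp. The remaining steps improve it to $h$.

*Step 3: the second eigenvalue.* Under the uniform law on pairs $(g,x)$ with $g\in G_x$, let $u$ be the indicator of $\operatorname{sgn}g=0$. Then $Eu=1/Z$ and $E(u\mid x)=1/F(S(x))$. The conditional expectations between functions of $g$ and functions of $x$ are adjoint. So both have norm $\sqrt{\lambda_2}$ on functions of mean zero, and
$$1-\lambda_2\le\frac{E\operatorname{Var}(u\mid x)}{\operatorname{Var}u}\le\frac Z{Z-1}\,\mathbf P_0(F>1).$$
Always $F(S)\ge2^{|S|-d}$, and $\rho\le0.878\,p_1$. Hence, for large $r$,
$$Z-1\ge2^{\rho r-d-1}\,\mathbf P_1(|S|>d)\ge1/64.$$
Property 2 now gives
$$1-\lambda_2\le520\,e^{-rh}. \tag{4.3}$$

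*Step 4: the third eigenvalue.* By (2.1) and property 3,
$$\mathbf P_0\le w,\qquad\mathbf P_1\le16w,\qquad w\le4^{\sqrt r}(\mathbf P_0+\mathbf P_1).$$
Lemma 1 gives $\alpha(\mathbf P_1)\le m^2$ and $\alpha(\mathbf P_0)\le2m^2$. If $f$ has mean zero under both laws, then
$$\sum_xw(x)f(x)^2\le4^{\sqrt r}\big(V_{\mathbf P_0}(f)+V_{\mathbf P_1}(f)\big)\le18m^24^{\sqrt r}D_w(f).$$
These $f$ form a space of codimension at most two. By (3.1) and the minimax principle,
$$1-\lambda_3\ge\big(18n^44^{\sqrt r}\big)^{-1}. \tag{4.4}$$

*Step 5: conclusion.* The spectral expansion gives
$$K_0^\ell-\pi=\lambda_2^\ell\,\xi+e_\ell,\qquad \|e_\ell\|_{TV}\le\lambda_3^\ell\,\pi(0)^{-1/2},$$
where the signed measure $\xi$ does not depend on $\ell$. We have $\pi(0)\ge k^{-n}$, and $k\le10^4n^2$ by (2.2). Since $r\ge C_1\log n$, (4.4) gives $\|e_\ell\|_{TV}\le0.05$ for all $\ell\ge\ell_0$.

By (4.2) at time $\ell_0$, we get $\|\xi\|_{TV}\ge0.55$. For $\ell_0\le\ell\le1/(3(1-\lambda_2))$, the distance to stationarity is therefore at least $\frac23(0.55)-0.05>\frac14$. With (4.2) and (4.3), this gives $\tau_0\ge e^{rh}/1560$. $\square$

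*Proof of Theorem 1.* Write $m=a\sqrt k$. By (2.2),
$$\sqrt k\,h(\eta_k(m))/m\le\min(a,\,0.0151/a).$$
Also $\eta_k(m)-e^{-a^2}\to0$ uniformly for bounded $a$. Hence $\sqrt k\,\kappa_k\to\kappa$.

Direct evaluation gives $h(3/5)>0.013$, so $\kappa>0.018$. For large $k$, a maximizing $m$ thus has $0.018\le a\le0.84$. Then $\eta_k(m)\in[1/3,\,0.9999]$, and Theorem 3 gives the lower bound.

In Theorem 2, each large cell contributes at most $\kappa_k|B|$. For large $k$ we also have $C/(\sqrt k\log k)\le\kappa_k/2$. This gives the upper bound. $\square$

## Appendix. Two facts about permutation groups

For blocks, primitivity and wreath products, see [6]. We need the following consequence of the classification.

**Theorem** (Maróti [17]). *A primitive group $P$ of degree $m$ satisfies one of the following.*

1. *$A_d^u\le P\le S_d\wr S_u$, acting on $u$-tuples of $s$-subsets of $[d]$, with $m=\binom ds^u$.*
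2. *$P$ is $M_{11},M_{12},M_{23}$ or $M_{24}$ in its 4-transitive action.*
3. *$|P|<m^{1+\lfloor\log_2m\rfloor}$.*

Given an ordering of the points, let $o_j$ be the length of the orbit of the $j$th point under the pointwise stabilizer of the earlier ones.

**Lemma A.** *If $P$ is primitive of degree $m$ and does not contain $A_m$, some ordering has $\sum_j(o_j-1)^{3/5}\le Cm$.*

*Proof.* Since $\prod o_j=|P|$, at most $\log_2|P|$ terms are nonzero. In cases 2 and 3 the sum is $O(m^{3/5}\log^2m)$.

In case 1, take $s\le d/2$. Our hypothesis forces $su\ge2$. Then $d\le2\sqrt m$ and $su\le\log_2m$, so $\log|P|=O(\sqrt m\log^2m)$. Join two tuples if they differ by exchanging one element in one coordinate. This graph is connected and $P$-invariant, with valency $us(d-s)=O(\sqrt m\log m)$.

Order the points so that each after the first has an earlier neighbor. Then $o_j$ is at most the valency for $j\ge2$, and the sum is $O(m^{4/5}\log^3m)$. $\square$

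**Lemma B.** *Suppose each nontrivial orbit $\Omega_i$ of $G$ has a system of $m_i>9b_i$ blocks of size $b_i$, on which $G$ induces a group containing $A_{m_i}$. Suppose $G$ is not a parity group. Then there is a union $\Gamma$ of orbits with a common value $m_i=m$ such that the following hold, where $\beta=\prod_{\Omega_i\subseteq\Gamma}b_i!$.*

1. *$\Gamma$ is partitioned into sets $\Delta_1,\dots,\Delta_m$ of size at least two, which $G$ permutes. Each consists of one block from each orbit in $\Gamma$. No orbit $\Omega_i\subseteq\Gamma$ has $\mathrm{Alt}(\Omega_i)\le G$.*
2. *Some $L\le G$ supported on $\Gamma$ has index at most $2\beta^2$ in a wreath product $H\wr S_m$ on $\Gamma$ with $|H|\le\beta$, and $[G:L\times G_{(\Gamma)}]\le2\beta^2$.*

*Proof.* Let $\bar G\le\prod S_{m_i}$ be the group induced on all the blocks. Its derived group is a subdirect product of the simple groups $A_{m_i}$. By Scott's lemma [18], such a product is a direct product of full diagonal subgroups. These factors partition the orbits into classes.

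For $m\ge7$, every automorphism of $A_m$ comes from $S_m$. So the blocks within a class can be numbered so that its factor acts identically on each orbit. Let $\Delta_j$ be the union of the $j$th blocks. Two blocks have the same number exactly when they have the same stabilizer in the factor. The factor is normal in $\bar G$, so $G$ permutes the $\Delta_j$.

If $|\Delta_j|=1$ for every class, then $G$ is a parity group. So we may choose, among classes with $|\Delta_j|\ge2$, one with the largest $m$. Let $\Gamma$ be its union. Then $m>9b$, where $b$ is the largest block size in any orbit. An orbit with $\mathrm{Alt}(\Omega_i)\le G$ has $b_i=1$ and forms a class by itself, so it is not in $\Gamma$. This proves part 1.

For part 2 we adapt Jordan's commutator argument. For a prime $p$, a *$p$-turn* is an element of $G$ of order $p$ that permutes $p$ of the $\Delta_j$ cyclically and fixes all other points.

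Choose an odd prime $p$ with $b<p\le3b$. The kernel of $G\to\bar G$ has order prime to $p$. Lift a $p$-cycle from the chosen factor and take a suitable power, to obtain an element of order $p$. It acts trivially on every block that it preserves, since $b<p$. So it is a $p$-turn. By conjugation there are $p$-turns on any prescribed sequence of $p$ sets $\Delta_j$.

If the supports of two turns $u,v$ meet exactly in $\Delta_1$, then
$$uvu^{-1}v^{-1}=\prod_{\delta\in\Delta_1}(\delta,\ u\delta,\ v\delta). \tag{A.1}$$
Since $2p-1\le m$, this gives a 3-turn, and hence 3-turns on all ordered triples.

Let $u$ be a 3-turn with $\Delta_1\to\Delta_2\to\Delta_3$. For $j\ge4$, let $v_j$ be a 3-turn that sends $\Delta_1$ to $\Delta_j$ and fixes $\Delta_2$ and $\Delta_3$. Identify $\Delta_2,\Delta_3,\Delta_j$ with $\Delta_1$ through $u,u^2,v_j$, so that $\Gamma=\Delta_1\times[m]$. By (A.1), $G$ contains each 3-cycle $(1\,2\,j)$ acting on the second coordinate alone. These generate a copy $A$ of $A_m$ supported on $\Gamma$.

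The identifications preserve orbits. So the group $M$ induced by $G$ on $\Gamma$ lies in $Y\wr S_m$, where $Y=\prod_i\mathrm{Sym}(\Delta_1\cap\Omega_i)$ has order $\beta$. Let $N=M\cap Y^m$. Let $N_1$ consist of the elements of $N$ that still lie in $G$ when extended by the identity off $\Gamma$. Let $H\le Y$ be the group of first coordinates of those elements of $N_1$ that are trivial in coordinates $4,\dots,m$.

The elements of $G$ supported on $\Gamma$ form a normal subgroup containing $A$. For $y\in N$, a commutator with a 3-cycle of $A$ therefore gives
$$(y_1^{-1}y_2,\ y_2^{-1}y_3,\ y_3^{-1}y_1,\ 1,\dots,1)\in N_1 .$$
Conjugating $y$ by $A$ shows that $y_i^{-1}y_j\in H$ for all $i,j$. Thus $|N|\le\beta|H|^{m-1}$, and every element of $N$ with a trivial coordinate lies in $H^m$.

The group $N_0=N_1\cap H^m$ is normalized by $A$. For each $i\le m-2$, it has elements supported on $\{i,m-1,m\}$ with any prescribed $i$th coordinate in $H$. Hence $|N_0|\ge|H|^{m-2}$.

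Put $L=N_0A$. Its index in $H\wr S_m$ is at most $2|H|^2\le 2\beta^2$, and
$$[G:L\times G_{(\Gamma)}]=[M:L]\le2\beta|H|\le2\beta^2.\qquad\square$$
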